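\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\naturals{{\mathbb N}}
\def\ind{{\mathbb I}}
\def\ve{\varepsilon}
\def\T{{\sf T}}
\def\Fh{\widehat{\sf F}}
\def\tmu{\widetilde{\mu}}
\def\tOm{\widetilde{\Omega}}
\def\cS{{\cal S}}

\title{\Large\bf The Update Cost of Counting Near the Entropy:\\
A Converse Beyond Counter Braids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counter braids store iid flow sizes at rates close to their entropy, and are
cheap to update. In the known constructions, the cost of an update grows as the
gap $\ve$ to the entropy shrinks. We ask whether a different design can avoid this.

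Consider any randomized counter built from registers of fixed capacity. It may be
nonlinear, and its content may depend on the order of the packets. Assume that its
rate is within $\ve$ of the entropy and that, for every arrival order, it
recovers all but an expected fraction $\ve$ of the flows. Assume also that flow
sizes are positive and satisfy a regularity condition, which covers geometric
laws and Zipf laws of finite mean. We prove that some packets must change
$\Omega(\log(1/\ve))$ registers in expectation, even if reading and computing are
free. When the flow size $X$ has $\E[X^2\log X]<\infty$, the same bound holds for
the cost amortized over the stream. A binary counter braid matches both bounds up
to a constant factor. Positivity matters: for geometric flows that may be empty,
amortized cost $O(\log^*(1/\ve))$ is possible.
\end{abstract}

%
%
\section{Introduction}

This paper is concerned with the converse to a theorem of Lu, Montanari and
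Prabhakar \cite{LMP} on per-flow traffic measurement. We first recall the problem,
then describe the result and the work closest to it.

\medskip\noindent{\bf Background.}
A router sees an interleaving of the packets of $n$ flows, whose sizes are iid
with distribution $p$. It updates a small memory at each packet, and the sizes are
reconstructed at the end. Two resources are scarce: memory, and work per packet.
Counter braids \cite{LMP,Sigmetrics} let the flows share registers along a sparse
graph. It is proved in \cite{LMP} that, under mild assumptions on $p$, they
operate at any rate above the entropy $H(p)$. Later work addressed message passing
decoders \cite{Sigmetrics,Rosnes} and local queries \cite{CSW}.

The degrees of the braids in \cite{LMP} grow as the rate approaches $H(p)$. For
linear codes this is familiar. A parity of a few biased bits is biased, so a
parity-check matrix needs density $\Omega(\log(1/\ve))$ to come within $\ve$ of
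the Shannon limit \cite{Gallager,SasonUrbanke}. However, a nonlinear function of
a few biased bits can be exactly unbiased. Montanari and Mossel \cite{MM} used
nonlinear sparse graph codes to overcome Gallager's bound for a dense set of
sources. It is therefore natural to hope for a nonlinear counter that reaches the
entropy with bounded work per packet.

\medskip\noindent{\bf A converse for all architectures.}
We show that there is no such counter when flow sizes are positive and their
distribution is regular in the sense of Definition \ref{def:regular}. Any device
with registers of fixed capacity that is within $\ve$ of the entropy, and is
accurate for every arrival order, has expected per-packet cost
$\Omega(\log(1/\ve))$. If $\E[X^2\log X]<\infty$, so does its amortized cost.
Here cost counts only the registers whose content changes. We assume nothing about
the form of the update rule. Since binary braids attain $O(\log(1/\ve))$, they are
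optimal among all architectures for these sources, up to a constant factor.

\medskip\noindent{\bf Related work.}
Compression with local updates and local queries is achieved in \cite{VT} with
$O(\ve^{-2}\log(1/\ve))$ bit probes on average. The converse in \cite{MCW}
concerns queries, and the one in \cite{VCT} concerns worst-case queries and
updates together. For streaming algorithms, the update time bounds of \cite{LNN}
assume non-adaptive updates. The reduction of general streaming algorithms to
linear sketches \cite{LNW} needs deletions and very long streams. Our streams
consist of $O(n)$ increments on average.

The closest result is by Li, Liang, Yu and Zhou \cite{LLYZ}. They prove an
$\Omega(\log(n/R))$ cell-probe bound on updates for key-value dictionaries with
$R<n$ redundant bits, long values, and both insertions and deletions. We borrow
their observation that a nearly full memory cannot remember the order of its
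updates. Their proof then counts cells probed in several time intervals, whereas
ours counts changed registers and proceeds differently. With words of
$\Theta(\log n)$ bits, arrays can be kept close to their entropy in constant time
per operation \cite{BHKLZ}. This is consistent with our bound, which is for
registers of fixed capacity, as in \cite{LMP}.

\medskip\noindent{\bf Method.}
Every flow has at least one packet. We can therefore delay one packet of a random
half of the flows, chosen independently of their sizes. The memory has no room to
record which half was chosen. If a few of the delayed packets then arrive, it must
absorb them without recording that they were late. These two constraints force an
approximate shift structure on the dependence of the memory on each flow. By
deconvolution and an interpolation argument, we deduce that the memory looks
almost uniform even to an observer who has a constant amount of information about
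each count. Finally, a reversible Markov chain shows that a memory with cheap
updates is partly predictable by such an observer. Besides standard inequalities,
we use the pinning technique of \cite{Pinning}, Marton's transportation inequality
\cite{Marton} and Wiener's lemma \cite{Katznelson}.

%
%
\section{Counter architectures: Basic definitions}

Logarithms and entropies are in natural base unless indicated, and
$\naturals=\{0,1,\dots\}$. The flow sizes $X=(X_1,\dots,X_n)$ are iid with
distribution $p$. For a vector $x$, we write $x_{-i}$ for $(x_j)_{j\ne i}$.

\begin{definition}
A \emph{counter architecture} with $m$ registers of capacity $q$ consists of an
initial content in $\Z_q^m$, update maps $\T_1,\dots,\T_n:\Z_q^m\to\Z_q^m$, and a
reconstruction function $\Fh:\Z_q^m\to\naturals^n$. A packet of flow $i$ replaces
the content $y$ by $\T_i(y)$. Its \emph{cost} is the number of registers in which
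$y$ and $\T_i(y)$ differ.

All these objects may depend on a random seed, which is independent of the
traffic and is not charged to the memory. Updates may also toss fresh coins.
\end{definition}

The maps $\T_i$ need not commute, be invertible, or be efficiently computable.

\begin{definition}
A \emph{schedule} is a rule that, given $X$, orders the packets into a stream. It
may be random, but is independent of the randomness of the architecture. An
architecture is \emph{$\ve$-optimal} for $p$ if
\[
m\log q\le n\,(H(p)+\ve)
\]
and, under every schedule, the estimate $\widehat X$ computed by $\Fh$ from the
final content satisfies $\frac1n\sum_i\prob\{\widehat X_i\ne X_i\}\le\ve$.
\end{definition}

The \emph{per-packet cost} of an architecture is the supremum, over streams and
positions in the stream, of the expected cost of the packet in that position. Its
\emph{amortized cost} is the supremum, over schedules, of the expected total cost
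divided by $n\,\E X_1$. The second is at most the first.

\subsection{Main results}

\begin{definition}\label{def:regular}
Let $L$ be the smallest point in the support of $p$. We call $p$ \emph{regular}
if it is not a point mass and
\begin{enumerate}
\item $\E[X_1\log (1+X_1)]<\infty$;
\item there is $C$ such that $p(x)\le C\,p(x')$ whenever $L\le x'\le x$;
\item $\E\, e^{{\rm i}\theta X_1}\ne0$ for all real $\theta$.
\end{enumerate}
\end{definition}

Conditions 2 and 3 hold if $p$ is non-increasing from $L$ on and $p(L)>p(L+1)$.
Indeed, with $\pi(x)=p(L+x)$, we have
$(1-z)\sum_x\pi(x)z^x=\pi(0)-\sum_{x\ge1}(\pi(x-1)-\pi(x))z^x$, which vanishes on
the unit circle only at $z=1$. In particular geometric laws, and Zipf and discrete
Pareto laws of finite mean, are regular. Condition 3 cannot simply be dropped from
the next theorem: for the uniform law on $\{1,\dots,2^b\}$, ordinary counters
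modulo $2^b$ reach the entropy at bounded cost.

\begin{thm}\label{thm:main}
Let $p$ be regular with $L\ge1$, and let $q\ge2$. There are $c_*,C,\ve_0>0$,
depending only on $p$ and $q$, such that the following holds for all $n$ and
$0<\ve\le\ve_0$, with $K=\lfloor c_*\log(1/\ve)\rfloor$.
\begin{itemize}
\item[(a)] There is a schedule containing a burst of consecutive packets, of
expected length at most $Cn/K$, on which every $\ve$-optimal architecture has
expected cost at least $m/16$.
\item[(b)] If $\E[X_1^2\log X_1]<\infty$, there is a schedule on which every
$\ve$-optimal architecture has expected total cost at least $Km/16$.
\end{itemize}
Moreover $m\ge n/C$. Hence the per-packet cost is $\Omega(\log(1/\ve))$, and in
case (b) so is the amortized cost.
\end{thm}

For these distributions, therefore, no sequence of architectures with bounded
per-packet cost has vanishing error and rate tending to $H(p)$. Since $\ve$ may
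depend on $n$, a gap and an error that decay polynomially require per-packet cost
$\Omega(\log n)$. We do not know whether (b) holds without its moment assumption.

The order of the bound is correct.

\begin{thm}\label{thm:upper}
Let $p$ have finite mean and positive entropy. For all small $\ve>0$ and all
$n\ge n_0(p,\ve)$, there is an $\ve$-optimal random counter braid with $q=2$ and
random initial content whose per-packet cost is at most $C(p)\log(1/\ve)$.
\end{thm}

The assumption $L\ge1$ says that a flow contains at least one packet. It cannot be
removed from part (b).

\begin{propo}\label{prop:empty}
Let $p$ be a geometric law on $\{0,1,\dots\}$ with positive mean. For all small
$\ve>0$ and all $n\ge n_0(p,\ve)$, there is an $\ve$-optimal architecture with
$q=2$ and amortized cost $O(\log^*(1/\ve))$.
\end{propo}

Sections \ref{sec:schedules}--\ref{sec:whole} prove Theorem \ref{thm:main}. The
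two constructions are in Section \ref{sec:upper}.

%
%
\section{The schedules}\label{sec:schedules}

Set $M=m\log q$ and $\delta=\ve^{1/8}$. Until the end of the proof, $K$ is any
integer with $1\le K\le\log(1/\ve)$. The letters $C,c$ denote positive constants
depending only on $p$ and $q$, and $\eta$ denotes a quantity of the form
$C\ve^{c}$. They may change between occurrences. They do not depend on $n$, $K$
or the architecture.

\subsection{Rounds}

Let $Z_i=X_i-L$, with law $\pi$. Draw independently fair bits $V_i$ and
Bernoulli$(\delta)$ bits $A_i$, and define
\[
W_i=Z_i+V_i,\qquad B_i=A_i(1-V_i),\qquad V_i^+=V_i+B_i .
\]
Let $\rho$ be the law of $W_i$. Its support is an interval starting at $0$, and
$\rho\ge\pi/2$. Let $W'_i\sim\rho$ be independent of everything so far.
Independently for each flow, choose $\tau_i\in\{0,\dots,J\}$ by one of two rules.
\begin{itemize}
\item \emph{Schedule I}, for part (a). Here $J=1$, and $\tau_i=1$ with probability
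$\alpha(W_i\vee W_i')$, where $\alpha(x)=\min\{1,K^{-1}\log(x+2)\}$.
\item \emph{Schedule II}, for part (b). Here $J=K$, and $\tau_i$ is independent of
everything else, with $\prob\{\tau_i=k\}=\beta/K$ for $1\le k\le K$. The constant
$\beta$ is fixed below.
\end{itemize}
The stream has rounds $0,\dots,J+2$. Within a round, packets are sorted by flow.
Flow $i$ sends
\[
W_i\ \text{packets in round }\tau_i,\qquad B_i\ \text{in round }J+1,\qquad
L-V_i^+\ \text{in round }J+2 .
\]
The last number is non-negative because $L\ge1$. This is the only use of that
assumption. If the architecture must also accept decrements, the proof therefore
applies to $L=0$ as well.

We may sample in advance the seed, and the coins for every triple consisting of a
round, a flow and a packet number within that round. For at least half of these
choices, the expected fraction of errors is at most $2\ve$. We fix one such choice.
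The content $Y^k$ after round $k$ is then a deterministic function of $Y^{k-1}$
and of the packet counts of round $k$. Write
\[
Y=Y^J,\qquad Y^+=Y^{J+1}.
\]
Let $\Delta_k$ be the expected Hamming distance between $Y^{k-1}$ and $Y^k$. Our
goal is to show that
\begin{equation}
\Delta_k\ge m/8\qquad\text{for }1\le k\le J.\label{eq:goal}
\end{equation}
This gives both parts of Theorem \ref{thm:main}, since round $1$ of Schedule I has
expected length at most $(n/K)\,\E[W_1\log(W_1+W_1'+2)]\le Cn/K$.

\subsection{What the memory contains}

The next estimate is proved in Section \ref{sec:aux}.

\begin{lemma}\label{lemma:fano}
Let $N$ take values in $\naturals$, with $\E N\le b$, and put
$\theta=C\sqrt\gamma\,\log(2+b)$ for a suitable absolute constant $C$. If
$\prob\{N\ne N'\}\le\gamma$, then $H(N|N')\le\theta$. If
$\prob\{\Omega\ne\Omega'\}\le\gamma$, then
$|I(N;\Omega)-I(N;\Omega')|\le\theta$.
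\end{lemma}

\begin{lemma}\label{lemma:full}
For $\ve$ small, $M\ge nH(p)/2$ and
\begin{align}
H(Y^+|V,A)&\ge M-C\sqrt\ve\,n,\label{eq:full}\\
H(Y^+|Z,V^+)&\le C\sqrt\ve\,n,\label{eq:histplus}\\
H(Y|W)&\le C\sqrt\ve\,n.\label{eq:hist}
\end{align}
\end{lemma}
\begin{proof}
Lemma \ref{lemma:fano} and concavity give $H(Z|\widehat X)\le C\sqrt\ve\,n$. Let
$(U,D)$ be any of the pairs $(Y^+,(V,A))$, $(Y^+,V^+)$, $(Y,(V,A))$. In each case
$D$ is independent of $Z$, and $(U,D)$ determines $\widehat X$. Hence
\[
H(U|D)-H(U|Z,D)=I(Z;U|D)\ge nH(p)-C\sqrt\ve\,n\ge M-(C+1)\sqrt\ve\,n .
\]
All claims follow from $H(U|D)\le M$ and $H(Y|Z,V,A)=H(Y|W)$.
\end{proof}

\subsection{Weak observations and choice of the parameters}

In this subsection and in Section \ref{sec:single} we consider one flow and omit
its index. An \emph{observation} is a variable $O\in\naturals$ generated from $W$
with independent randomness, such that $\E O\le\E W+1$. In particular $H(O)\le C$.
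Its \emph{strength} is
\[
\sigma(O)=\sum_{o}\prob\{O=o\}\,\big(1-\log\prob\{O=o\}\big)
\sum_x x^2\,\big|\prob\{W=x|O=o\}-\rho(x)\big| .
\]
We call $O$ \emph{weak} if $\sigma(O)\le\sigma_0$, where $\sigma_0=\sigma_0(p)>0$
is the constant of Lemma \ref{lemma:single} below.

Let $\Lambda$ be the following Markov kernel on the support of $\rho$. From $x$,
draw $x'\sim\rho$. Move to $x'$ with probability $\alpha(x\vee x')$, and otherwise
stay at $x$.

\begin{lemma}\label{lemma:weak}
(i) There is $a_0=a_0(p)$ such that, for all $K\ge1$ and $s\ge a_0K$, the result
of $s$ steps of $\Lambda$ started at $W$ is a weak observation.

(ii) Assume $\E[X_1^2\log X_1]<\infty$. There is $\beta=\beta(p)\in(0,1/2)$ such
that the observation equal to $W+1$ with probability $2\beta$, and to $0$
otherwise, is weak.
\end{lemma}

The proof is deferred to Section \ref{sec:aux}. Part (ii) fixes $\beta$. We put
$s=aK$, where $a$ is an even constant with $a\ge a_0$ for Schedule I and
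$a\ge\beta^{-1}\log(1/\beta)$ for Schedule II.

%
%
\section{Analysis of a single flow}\label{sec:single}

Suppose that the effect on a variable $\Omega$ of adding or removing a packet can
be simulated from $\Omega$ alone. We show that $\Omega$ then cannot hide the bit
$V$ without also hiding every weak observation.

\begin{lemma}\label{lemma:single}
There is $\sigma_0>0$, depending only on $p$, with the following property. Let
$\Omega$ be a discrete variable that is independent of $(V,O)$ given $W$, and has
law $\mu_x$ given $W=x$. Suppose that two Markov kernels $P_+,P_-$ satisfy
\begin{equation}
\sum_x\pi(x)\,e_x\le\kappa,\qquad\text{where}\quad
e_x=\|P_+\mu_x-\mu_{x+1}\|_1+\|P_-\mu_{x+1}-\mu_x\|_1 .\label{eq:shift}
\end{equation}
If $\sigma(O)\le\sigma_0$, then $I(\Omega;O)\le I(\Omega;V)+C\kappa^{1/6}$.
\end{lemma}
\begin{proof}
We may assume $0<\kappa\le1$. We use the Hellinger distance
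$d(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. It does not increase under Markov kernels,
and $d(\mu,\nu)^2$ is at most both $\|\mu-\nu\|_1$ and $D(\mu\|\nu)$.

\emph{Step 1: exact shifts.} For $x\ge0$ put $\tmu_x=P_+^x\mu_0$ and
$\tmu_{-x}=P_-^x\mu_0$. For $x$ in the support of $\pi$, let
$E_x=\min\{2,\sum_{j\le x}e_j\}$. Telescoping gives
\begin{equation}
\|\tmu_j-\mu_j\|_1\le E_x\quad(0\le j\le x+1),\qquad
\|P_-\tmu_{j+1}-\tmu_j\|_1\le3E_x\quad(j\le x),\label{eq:tele}
\end{equation}
where the last norm vanishes for $j<0$. By condition 2 of regularity, for every
integer $R\ge1$,
\[
\sum_x\pi(x)E_x\le\sum_{x<R}\sum_{j\le x}C\pi(j)e_j+2\prob\{Z\ge R\}
\le CR\kappa+2\E Z/R .
\]
Taking $R=\lceil\kappa^{-1/2}\rceil$, we get $3\sum_x\pi(x)E_x\le\gamma$ with
$\gamma=C\sqrt\kappa$.

Let $\tOm$ have law $\tmu_x$ given $W=x$. By (\ref{eq:tele}), it can be coupled to
$\Omega$ so that they differ with probability at most $\gamma$. By Lemma
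\ref{lemma:fano}, replacing $\Omega$ by $\tOm$ changes $I(\Omega;O)$ and
$I(\Omega;V)$ by at most $C\kappa^{1/4}$. It remains to prove the claim for $\tOm$.

\emph{Step 2: averaged laws.} For $l\in\Z$ define
\[
\nu_l=\sum_x\pi(x)\,\tmu_{x+l},\qquad\lambda=(\nu_0+\nu_1)/2,\qquad
h=d(\nu_0,\nu_1).
\]
The law of $\tOm$ is $\lambda$, and its law given $V=v$ is $\nu_v$. Therefore
\begin{equation}
I(\tOm;V)\ge\tfrac12\big(d(\nu_0,\lambda)^2+d(\nu_1,\lambda)^2\big)\ge h^2/4 .
\label{eq:IV}
\end{equation}
For $l\ge0$ we have $P_+\nu_l=\nu_{l+1}$. For $l\le0$, (\ref{eq:tele}) gives
$\|P_-\nu_{l+1}-\nu_l\|_1\le\gamma$. By induction in both directions,
\begin{equation}
d(\nu_l,\nu_{l+1})\le h+2|l|\sqrt\gamma\qquad(l\in\Z).\label{eq:steps}
\end{equation}

Say that a signed measure has \emph{size} $(u_1,u_2)$ if it equals
$\sqrt\lambda\,f+r$ with $\|f\|_2\le u_1$ and $\|r\|_1\le u_2$. Put
$\bar h=h+2\gamma^{1/6}$. We claim that
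\begin{equation}
\nu_{l+1}-\nu_l\quad\text{has size}\quad\big(2\bar h,\ 3(|l|+1)\bar h^2\big).
\label{eq:size}
\end{equation}
For $|l|>\gamma^{-1/3}$ take $f=0$. Otherwise let
$g=\sqrt{\nu_{l+1}}-\sqrt{\nu_l}$ and write
\[
\nu_{l+1}-\nu_l=2g\sqrt\lambda+g\,\big(\sqrt{\nu_{l+1}}+\sqrt{\nu_l}-2\sqrt\lambda\big).
\]
By (\ref{eq:steps}) and $d(\nu_0,\lambda)\le h$, we have $\|g\|_2\le\bar h$, and
the last bracket has $2$-norm at most $(2|l|+3)\bar h$. The Cauchy--Schwarz
inequality proves (\ref{eq:size}).

\emph{Step 3: deconvolution.} Wiener's lemma states that if a function on the
circle has an absolutely convergent Fourier series and no zero, then its
reciprocal has an absolutely convergent Fourier series. Apply it to
$\varphi(\theta)=\E e^{{\rm i}\theta Z}$, and write
$1/\varphi(\theta)=\sum_{j\in\Z}b_je^{{\rm i}j\theta}$. Since $\E Z<\infty$, the
derivative $-\varphi'/\varphi^2$ also has an absolutely convergent series. Thus
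$\sum_j(1+|j|)|b_j|<\infty$.

The convolution of $(b_j)$ with $\pi$ is the unit mass at $0$, so
$\tmu_x=\sum_jb_j\nu_{x+j}$. By (\ref{eq:size}), for $x\ge0$,
\begin{equation}
\tmu_x-\tmu_0=\sum_{l=0}^{x-1}\sum_jb_j\,(\nu_{l+j+1}-\nu_{l+j})
\quad\text{has size}\quad(Cx\bar h,\ Cx^2\bar h^2).\label{eq:sizemu}
\end{equation}

\emph{Step 4: information.} Let $\lambda_o$ be the law of $\tOm$ given $O=o$. Put
$\zeta_o(x)=\prob\{W=x|O=o\}-\rho(x)$ and $s_o=\sum_xx^2|\zeta_o(x)|$. Then
$\lambda_o-\lambda=\sum_x\zeta_o(x)(\tmu_x-\tmu_0)$ and
$\sum_xx|\zeta_o(x)|\le\sqrt{2s_o}$. By (\ref{eq:sizemu}),
\[
\lambda_o-\lambda=\sqrt\lambda\,f+r\qquad\text{with}\quad
\|f\|_2^2+\|r\|_1\le Cs_o\bar h^2 .
\]
At each point, $(\sqrt{\lambda_o}-\sqrt\lambda)^2$ is at most both
$|\lambda_o-\lambda|$ and $(\lambda_o-\lambda)^2/\lambda$. Moreover one of $|r|$
and $\sqrt\lambda|f|$ is at least $|\lambda_o-\lambda|/2$. Hence
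$d(\lambda_o,\lambda)^2\le4\|f\|_2^2+2\|r\|_1\le Cs_o\bar h^2$.

We have $\lambda_o\le\lambda/\prob\{O=o\}$, and
$t\log t-t+1\le C(1+\log^+t)(\sqrt t-1)^2$ for all $t\ge0$. It follows that
$D(\lambda_o\|\lambda)\le C(1-\log\prob\{O=o\})\,s_o\bar h^2$. Averaging over $o$
and using (\ref{eq:IV}),
\[
I(\tOm;O)\le C\sigma(O)\bar h^2\le C_0\,\sigma(O)\,\big(I(\tOm;V)+\gamma^{1/3}\big),
\]
with $C_0$ depending only on $p$. Take $\sigma_0=1/C_0$.
\end{proof}

%
%
\section{Analysis of the whole memory and proof of Theorem \ref{thm:main}}
\label{sec:whole}

By (\ref{eq:full}), the memory is almost uniform given $V$. We now exchange the
bits $V_i$ for weak observations. Round $J+1$ supplies the kernels required by
Lemma \ref{lemma:single}.

\begin{lemma}\label{lemma:sat}
Let $O=(O_1,\dots,O_n)$ be obtained by applying the same weak observation
independently to each $W_i$. Then $H(Y|O)\ge M-\eta n$.
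\end{lemma}
\begin{proof}
\emph{Step 1: interpolation.} For $t\in[0,1]$ and $u\in[0,\delta]$, give each flow
an independent mode. Let $S_i$ consist of this mode and of the value listed below.
\begin{center}
\begin{tabular}{lll}
\hline
mode & probability & value revealed\\
\hline
observation & $(1-\delta)t$ & $O_i$ if $A_i=0$, otherwise nothing\\
bit & $(1-\delta)(1-t)$ & $V_i$ if $A_i=0$, otherwise nothing\\
pin & $u$ & $Z_i+V_i^+$\\
blank & $\delta-u$ & nothing\\
\hline
\end{tabular}
\end{center}
When $A_i=0$ we have $V_i=V_i^+$. Thus $S_i$ is generated from $(Z_i,V_i^+,A_i)$
with independent randomness. Define
\[
\Phi(t,u)=I(Y^+;S\,|\,A),\qquad\Psi(t,u)=I(Y,B;S\,|\,Y^+,A),\qquad
\Omega_i=(Y^+,A_{-i},S_{-i}).
\]
Both $\Phi$ and $\Psi$ are averages over the independent modes. Differentiating
the probabilities of the modes one flow at a time,
\begin{align}
\partial_t\Phi&=(1-\delta)^2\sum_i\big[I(\Omega_i;O_i|A_i=0)-I(\Omega_i;V_i|A_i=0)\big],
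\label{eq:dt}\\
\partial_u\Psi&=\sum_ir_i,\qquad r_i=I(Y,B;\,Z_i+V_i^+\,|\,\Omega_i,A_i).
\label{eq:du}
\end{align}
In (\ref{eq:dt}) we used that $(O_i,V_i)$ is independent of $(A,S_{-i})$.

\emph{Step 2: two error terms.} Let $g_i=I(B_i;Y^+|Z,V^+,A)$. Given $A$, the bits
$B_i$ are mutually independent and independent of $(Z,V^+)$. By
(\ref{eq:histplus}),
\begin{equation}
\sum_ig_i\le I(B;Y^+|Z,V^+,A)=I(B;Y^+,Z,V^+|A)\le C\sqrt\ve\,n .\label{eq:gi}
\end{equation}
Since $(Y,B)$ determines $Y^+$, (\ref{eq:full}) gives
\[
H(Y|Y^+,A,B)=H(Y|A,B)-H(Y^+|A,B)\le M-H(Y^+|V,A)\le C\sqrt\ve\,n .
\]
Combining these bounds,
\[
0\le\Psi\le I(Y,B;Z,V^+|Y^+,A)\le I(B;Y^+,Z,V^+|A)+H(Y|Y^+,A,B)\le C\sqrt\ve\,n .
\]
Integrate (\ref{eq:du}) over $u$ and use (\ref{eq:gi}). The average of
$(r_i+g_i)/\delta$ over $i$, $t\in[0,1]$ and $u\in[0,\delta]$ is then at most
$C\sqrt\ve/\delta^2=C\ve^{1/4}$.

\emph{Step 3: the kernels.} Fix $i,t,u$ and let
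$\Theta_i=(Y,B_{-i},A_{-i},S_{-i})$. Given $W_i$, this variable is independent of
$(V_i,A_i,O_i)$. Call $\xi_x$ its law given $W_i=x$. Running round $J+1$ shows that
$\Omega_i=G_{B_i}(\Theta_i)$ for two fixed maps $G_0,G_1$, which we regard as
kernels. The law of $\Omega_i$ given $W_i=x$ and $A_i=0$ is $\mu_x=G_0\xi_x$.

Let $R_0$ be the conditional law of $\Theta_i$ given $\Omega_i$ on the event
$A_i=0$. Let $R_1$ be the same conditional law on the event $B_i=1$. Both are
defined arbitrarily at values of probability zero.

On the event $A_i=1$, we have $V_i^+=1$, the bit $B_i$ is fair and independent of
$Z_i$, and $W_i=Z_i+1-B_i$. The chain rule therefore gives
\begin{align*}
r_i&\ge(1-\delta)\,I(\Theta_i;W_i\,|\,\Omega_i,A_i=0),\\
r_i&\ge(\delta/2)\,I(\Theta_i;Z_i\,|\,\Omega_i,B_i=1).
\end{align*}
By independence across flows and data processing,
\[
g_i=I\big(B_i;Y^+,Z_{-i},V^+_{-i},A_{-i}\,\big|\,Z_i,V_i^+,A_i\big)
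\ge\delta\,I(B_i;\Omega_i\,|\,Z_i,A_i=1).
\]
Apply Pinsker's and Jensen's inequalities to these three bounds, in order, and
recall that $\rho\ge\pi/2$. We obtain
\[
\sum_x\pi(x)\Big(\|R_0\mu_x-\xi_x\|_1+\|R_1G_1\xi_x-\xi_x\|_1
+\|G_1\xi_x-\mu_{x+1}\|_1\Big)\le C\sqrt{(r_i+g_i)/\delta}.
\]
Now set $P_+=G_1R_0$ and $P_-=G_0R_1$. Since kernels contract the $1$-norm,
\begin{align*}
\|P_+\mu_x-\mu_{x+1}\|_1&\le\|R_0\mu_x-\xi_x\|_1+\|G_1\xi_x-\mu_{x+1}\|_1,\\
\|P_-\mu_{x+1}-\mu_x\|_1&\le\|\mu_{x+1}-G_1\xi_x\|_1+\|R_1G_1\xi_x-\xi_x\|_1 .
\end{align*}
So (\ref{eq:shift}) holds with $\kappa=C\sqrt{(r_i+g_i)/\delta}$. By Lemma
\ref{lemma:single}, the $i$-th bracket in (\ref{eq:dt}) is at most
$C((r_i+g_i)/\delta)^{1/12}$. By Step 2 and concavity, some $u\in[0,\delta]$
satisfies
\[
\Phi(1,u)\le\Phi(0,u)+C\ve^{1/48}n .
\]

\emph{Step 4: the endpoints.} At $t=0$, the vector $S$ is determined by $V$, $A$,
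the modes and the pinned $Z_i$. By (\ref{eq:full}),
$\Phi(0,u)\le I(Y^+;V|A)+\delta nH(p)\le\eta n$. At $t=1$, $S_i$ reveals $O_i$
outside an event of probability at most $2\delta$ that is independent of $O_i$.
Hence
\[
I(Y^+;O|A)\le\Phi(1,u)+2\delta nH(O_1)\le\eta n .
\]
With (\ref{eq:full}), this gives $H(Y^+|O)\ge M-\eta n$. Finally,
$H(Y|O)\ge H(Y^+|O)-H(B)$ and $H(B)\le\eta n$.
\end{proof}

We need to allow observations whose randomness depends slightly on the memory.

\begin{lemma}\label{lemma:robust}
Let $Q$ be a channel with values in $\naturals^2$, obtained from a weak observation
by random post-processing. Let $N\in(\naturals^2)^n$ be jointly distributed with
$(W,Y)$, each of its components having mean at most $C\log(1/\ve)$. If
\[
\E\,D\Big({\rm Law}(N|W,Y)\,\Big\|\,\bigotimes_iQ(\,\cdot\,|W_i)\Big)\le\eta n,
\]
then $H(Y|N)\ge M-\eta' n$, where $\eta'$ is again of the form $C\ve^c$.
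\end{lemma}
\begin{proof}
Marton's inequality \cite{Marton} states that any law $\mu$ on $n$ coordinates can
be coupled to any product law $\nu$ with expected Hamming distance at most
$\sqrt{nD(\mu\|\nu)/2}$. Apply it given $(W,Y)$. We get a vector $\widetilde N$
with conditional law $\bigotimes_iQ(\cdot|W_i)$ that differs from $N$ in at most
$\sqrt\eta\,n$ coordinates on average. Now
$H(Y|N)\ge H(Y|\widetilde N)-H(N|\widetilde N)$. The first term is bounded below
by Lemma \ref{lemma:sat} and data processing. The second is bounded above by Lemma
\ref{lemma:fano}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $1\le k\le J$. Let $\ell_i=\tau_i\,\ind\{\tau_i>k\}$, and let
$F=(W_i\ind\{\ell_i>0\},\ell_i)_{i\le n}$ describe rounds $k+1,\dots,J$. The pair
$(Y^k,F)$ determines $Y$.

\emph{Step 1: little history is stored after round $k$.} We claim that
\begin{equation}
H(Y^k|W,\ell)\le\eta n .\label{eq:histk}
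\end{equation}
For Schedule I this is (\ref{eq:hist}). For Schedule II, $F_i$ reveals $W_i$ on an
independent event of probability at most $\beta$. The channel from $W_i$ to $F_i$
is thus a post-processing of the observation in Lemma \ref{lemma:weak}(ii). The
divergence in Lemma \ref{lemma:robust} equals $I(F;Y|W)\le H(Y|W)\le\eta n$. Hence
\[
H(Y^k|Y,F)=H(Y^k|F)-H(Y|F)\le\eta n .
\]
As $H(Y^k|W,\ell)\le H(Y|W)+H(Y^k|Y,F)$, the claim follows.

\emph{Step 2: replaying round $k$.} Let $\Gamma=(W,W',\tau)$, and consider the
function $\Xi(\Gamma)=(W,\ell,Y^k)$. Let $\iota$ exchange $W_i$ and $W_i'$ for all
$i$ with $\tau_i=k$. For either schedule, $\iota$ is an involution that preserves
the law of $\Gamma$. It leaves $\ell$ and $Y^{k-1}$ unchanged.

Start with $\Gamma^0=\Gamma$ and $\Xi^0=\Xi(\Gamma^0)$. For $r\ge1$, put
$\Xi^r=\Xi(\iota\Gamma^{r-1})$, and draw $\Gamma^r$ afresh from the conditional law
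of $\Gamma$ given $\Xi(\Gamma)=\Xi^r$. The pair $(\Xi(\Gamma),\Xi(\iota\Gamma))$ is
exchangeable, so $(\Xi^r)$ is a stationary reversible Markov chain. Write
$\Xi^r=(W^r,\ell,U^r)$. The contents $U^0$ and $U^1$ result from two versions of
round $k$ applied to the same $Y^{k-1}$. Their expected Hamming distance is
therefore at most $2\Delta_k$.

\emph{Step 3: the chain forgets in $s$ steps.} Keep writing $(W,Y)$ for the values
determined by $\Gamma^0$. Compare the law of $(\Gamma^0,\dots,\Gamma^{s-1})$ given
$(W,Y)$ with an ideal law that ignores the memory. Under the ideal law, $\Gamma^0$
is drawn given $W$ only, and each later $\Gamma^r$ is drawn given $(W^r,\ell)$
only. By the chain rule and stationarity, the expected divergence of the true law
from the ideal one is
\[
I(\Gamma;Y|W)+(s-1)\,I(\Gamma;Y^k|W,\ell)=H(Y|W)+(s-1)H(Y^k|W,\ell)\le\eta n .
\]
Here we used $s\le a\log(1/\ve)$.

Put $N_i=(W_i^s,\ell_i)$. Under the ideal law the flows evolve independently, so
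$N$ is the output of a product channel. For Schedule I, $\ell=0$ and the channel is
$\Lambda^s$, which is weak by Lemma \ref{lemma:weak}(i). For Schedule II, flow $i$
is never exchanged with probability at most $\beta+(1-\beta/K)^s\le2\beta$. This
event and $\ell_i$ are jointly independent of $W_i$. Outside the event, $W_i^s$ is
a fresh sample from $\rho$. The channel is thus a post-processing of the
observation in Lemma \ref{lemma:weak}(ii).

In both cases, data processing and Lemma \ref{lemma:robust} give
$H(Y|N)\ge M-\eta n$. Flows with $\ell_i>0$ are never exchanged, so $N$ determines
$F$, and $(U^0,N)$ determines $Y$. Hence $H(U^0|N)\ge M-\eta n$. On the other hand,
$H(U^s|N)\le\eta n$ by (\ref{eq:histk}) and stationarity. Therefore
\begin{equation}
H(U^0|U^s)\ge H(U^0|N)-H(U^s|N)\ge M-\eta n .\label{eq:forget}
\end{equation}

\emph{Step 4: a cheap round cannot make it forget so fast.} Let $\omega$ be a
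primitive $q$-th root of unity, and define
\[
\chi(r)=\frac1m\sum_{j=1}^m\E\,\omega^{U^0_j-U^r_j}.
\]
By (\ref{eq:forget}), $\sum_j(\log q-H(U_j^0|U^s))\le\eta n$. Pinsker's inequality
and $m\ge cn$ then give $|\chi(s)|\le\eta$.

The transition operator of the chain is self-adjoint. By the spectral theorem,
$\chi(r)$ is the $r$-th moment of a probability measure on $[-1,1]$. Since $s$ is
even, Jensen's inequality gives $\chi(s)\ge\chi(1)^s$. By Step 2,
$\chi(1)\ge1-4\Delta_k/m$. If $\Delta_k<m/8$, we conclude that
\[
2^{-aK}\le\chi(s)\le C\ve^{c}.
\]
The constants do not depend on $K$. This inequality fails for
$K=\lfloor c_*\log(1/\ve)\rfloor$ once $c_*$ and $\ve_0$ are small enough, which
proves (\ref{eq:goal}). The bound $m\ge n/C$ is part of Lemma \ref{lemma:full}.
\end{proof}

%
%
\section{Matching constructions}\label{sec:upper}

In a counter braid, a packet increments the registers adjacent to its flow, and a
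register that overflows increments its own descendants \cite{LMP}. A path of
one-bit registers is thus a binary counter, and an edge from flow $i$ to position
$j$ of the path adds $2^j$ for each packet of $i$. Two such paths suffice. The
analysis is a first moment computation in the manner of \cite{Gallager,LMP}.

\begin{lemma}\label{lemma:braid}
Let $b\ge1$ and $h\in[1/b,b]$. Let $\ve>0$ be small in terms of $b$, and let $n$ be
large. Suppose that $\cS\subseteq\{x\in\naturals^n:\|x\|_1\le bn\}$ has at most
$2^{hn}$ elements. There is a random braid with at most $(h+\ve)n$ one-bit
registers and per-packet cost at most $C(b)\log(1/\ve)$ such that each $x\in\cS$ is
distinguished from all other elements of $\cS$ with probability $1-o(1)$, uniformly
in $x$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $b$. Let $t_*=\lceil\log_2(2bn)\rceil$ and
$k=C_1\log(1/\ve)$, with $C_1$ large. The first path has length
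$m_1=\lfloor(h+\ve/2)n\rfloor$. Each flow is joined to each of its positions
independently with probability $k/m_1$. The second path has length
$m_2=\lfloor\ve n/2\rfloor$. Each flow has six edges to it, with iid uniform
positions in $\{0,\dots,m_2-t_*-1\}$; as in \cite{LMP}, repeated edges are allowed.

Start from a uniformly random content, which the decoder subtracts. Every addition
then acts on a uniform counter and changes at most two bits on average. The
per-packet cost is at most $2(k+6)$.

Fix $x\in\cS$, and consider $z=x'-x$ with $x'\in\cS$ and $l\ge1$ non-zero entries.
There are at most $\binom nl2^l\binom{\lfloor2bn\rfloor}{l}\le(Cn/l)^{2l}$ such
$z$. An edge from a flow with $z_i\ne0$ to position $j$ contributes $z_i2^j$. Call
the $2$-adic valuation of this number the \emph{level} of the edge. It lies between
$j$ and $j+t_*$.

Expose the edges of the first path by increasing level. Each level in $[t_*,m_1)$
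has $l$ potential edges. For the total to vanish modulo $2^{m_1}$, the number
present must have a parity fixed by the lower levels. The probability of vanishing
is therefore at most
\begin{equation}
\Big(\frac{1+e^{-2kl/m_1}}2\Big)^{m_1-t_*}\le e^{-c\min\{kl,n\}}.\label{eq:path1}
\end{equation}
Let $\gamma_0,c_1>0$ be small constants. For $l\ge\gamma_0n$, multiply the left
side by $2^{hn}$. For $c_1\ve^3n\le l\le\gamma_0n$, multiply the right side by
$(Cn/l)^{2l}$ and sum over $l$. If $C_1$ is large, both bounds are $o(1)$.

For $l<c_1\ve^3n$ we use the second path. Suppose that its $6l$ contributions sum
to zero modulo $2^{m_2}$, and list them by non-decreasing level. The sum of the
terms preceding an edge then has valuation at least the level of that edge. Call
the edge \emph{forced} if equality holds. After an unforced edge, the partial sum
has valuation equal to the level of that edge, so a next edge exists and is forced.
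Thus at most $3l$ edges are unforced. All positions are determined by the order of
the edges, the set of unforced edges, and the levels of the latter. The probability
of vanishing is at most
\[
(6l)!\;2^{6l}\binom{m_2+3l}{3l}(m_2/2)^{-6l}\le(Cl/m_2)^{3l}.
\]
The union bound is $\sum_{1\le l<c_1\ve^3n}(Cl/(\ve^3n))^l$, which is $o(1)$ when
$c_1$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By the law of large numbers, with probability $1-o(1)$ the vector $X$ lies in a set
of at most $e^{n(H(p)+\ve/2)}$ vectors of $1$-norm at most $(\E X_1+1)n$. Apply
Lemma \ref{lemma:braid} to this set, with slack $\ve/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:empty}]
Let $g(u)=(1+u)\log_2(1+u)-u\log_2u$. The set
$\cS(u)=\{x\in\naturals^n:\|x\|_1\le un\}$ has at most $2^{ng(u)}$ elements, and
$g(\E X_1)$ is the binary entropy of $p$. Choose $u_*>\E X_1$ with
$g(u_*)=g(\E X_1)+\ve/2$. With probability $1-o(1)$, there are at most $u_*n$
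packets. We count them in $O(\log n)$ bits, at total cost $O(n)$, and ignore any
beyond that number.

Let $\delta_1$ be a small constant and $\delta_{j+1}=2^{-1/\delta_j}$. Let
$j_*=O(\log^*(1/\ve))$ be the first index with $\delta_{j_*}\le\ve$. Stage $j<j_*$
ends at packet $\lfloor(u_*-\delta_j)n\rfloor$. It uses the braid of Lemma
\ref{lemma:braid} for $\cS(u_*-\delta_j)$ with slack $c\delta_j$, which fits in
$g(u_*)n$ bits. The last stage uses $\cS(u_*)$ with slack $\ve/4$. Between stages
we decode the counts and store them in the next braid. This costs $O(n)$ and fails
with probability $o(1)$.

Stage $1$ has expected cost $O(n)$. Stage $j\ge2$ has at most $\delta_{j-1}n+1$
packets, each of expected cost $O(1/\delta_{j-1})$. The total is $O(j_*n)$.
\end{proof}

%
%
\section{Some auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lemma:fano}]
Let ${\cal E}$ be the event of disagreement, of probability $\gamma'\le\gamma$. We
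may assume $\gamma'>0$. Given ${\cal E}$, the mean of $N$ is at most $b/\gamma'$.
The geometric law maximizes entropy for a given mean, so
\[
H(\ind_{\cal E},N\ind_{\cal E})\le H(\ind_{\cal E})
+\gamma'\big(1+\log(1+b/\gamma')\big)\le\theta .
\]
For the first claim, $N'$ and $(\ind_{\cal E},N\ind_{\cal E})$ determine $N$. For
the second,
\[
H(N|\Omega')\le\theta+(1-\gamma')H(N|\Omega,{\cal E}^c)\le\theta+H(N|\Omega),
\]
and the roles of $\Omega$ and $\Omega'$ can be exchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:weak}]
Split each of the following sums according to whether $\rho(x)\ge(x+1)^{-8}$. This
shows that $\E(1-\log\rho(W))^2<\infty$, and under the assumption of (ii) that
$\E[W^2(1-\log\rho(W))]<\infty$.

(i) For $j\ge1$ in the support of $\rho$, let $\psi_j\in L^2(\rho)$ have mean zero
and norm one, be constant on $\{0,\dots,j-1\}$, and vanish above $j$. These
functions are orthogonal. A function orthogonal to all of them is constant, by
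induction on $j$. Together with $1$, they form an orthonormal basis.

We have
\[
(\Lambda\psi_j-\psi_j)(x)=\sum_{x'}\rho(x')\,\alpha(x\vee x')\,
\big(\psi_j(x')-\psi_j(x)\big).
\]
For $x>j$ this vanishes, since $\psi_j$ has mean zero. For $x\le j$, every non-zero
term has $x\vee x'=j\vee x'$, so the sum equals $-\psi_j(x)\,\E\alpha(j\vee W)$.
Thus $\psi_j$ is an eigenfunction, with eigenvalue
\[
0\le\lambda_j=1-\E\alpha(j\vee W)\le1-\alpha(j)\le(j+2)^{-1/K}.
\]
After $s$ steps the observation $O$ has law $\rho$, and
\[
\prob\{W=x|O=o\}-\rho(x)=\rho(x)\sum_{j\ge1}\lambda_j^s\,\psi_j(x)\psi_j(o).
\]
Since $\psi_j$ vanishes above $j$, the Cauchy--Schwarz inequality yields
\[
\sigma(O)\le\sum_{j\ge1}\lambda_j^s\;\E\big[W^2|\psi_j(W)|\big]\;
\E\big[(1-\log\rho(W))|\psi_j(W)|\big]\le C\sum_{j\ge1}j^2(j+2)^{-s/K}.
\]
The right side tends to zero as $s/K\to\infty$.

(ii) The value $O=0$ contributes nothing to the strength. The other values give
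\[
\sigma(O)\le2\beta\sum_y\rho(y)\,\big(1-\log(2\beta\rho(y))\big)\,(y^2+\E W^2),
\]
which tends to zero with $\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LMP} Y.~Lu, A.~Montanari and B.~Prabhakar, ``Detailed network measurements
using sparse graph counters: The theory,'' arXiv:0710.0658, 2007.

\bibitem{Sigmetrics} Y.~Lu, A.~Montanari, B.~Prabhakar, S.~Dharmapurikar and
A.~Kabbani, ``Counter braids: A novel counter architecture for per-flow
measurement,'' \emph{ACM SIGMETRICS}, 2008.

\bibitem{Rosnes} E.~Rosnes and A.~Graell i Amat, ``Asymptotic analysis and spatial
coupling of counter braids,'' arXiv:1602.06199, 2016.

\bibitem{CSW} V.~Chandar, D.~Shah and G.~W.~Wornell, ``A locally encodable and
decodable compressed data structure,'' \emph{Allerton Conference}, 2009.

\bibitem{Gallager} R.~G.~Gallager, \emph{Low-Density Parity-Check Codes}, MIT
Press, 1963.

\bibitem{SasonUrbanke} I.~Sason and R.~Urbanke, ``Parity-check density versus
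performance of binary linear block codes over memoryless symmetric channels,''
\emph{IEEE Trans. Inform. Theory}, vol.~49, 2003.

\bibitem{MM} A.~Montanari and E.~Mossel, ``Smooth compression, Gallager bound and
nonlinear sparse-graph codes,'' \emph{IEEE ISIT}, 2008.

\bibitem{VT} S.~Vatedka and A.~Tchamkerten, ``Local decode and update for big data
compression,'' arXiv:1909.06444, 2019.

\bibitem{MCW} A.~Mazumdar, V.~Chandar and G.~W.~Wornell, ``Local recovery in data
compression for general sources,'' \emph{IEEE ISIT}, 2015.

\bibitem{VCT} S.~Vatedka, V.~Chandar and A.~Tchamkerten, ``$O(\log\log n)$
worst-case local decoding and update efficiency for data compression,''
arXiv:2001.08679, 2020.

\bibitem{LNN} K.~G.~Larsen, J.~Nelson and H.~L.~Nguyen, ``Time lower bounds for
nonadaptive turnstile streaming algorithms,'' arXiv:1407.2151, 2014.

\bibitem{LNW} Y.~Li, H.~L.~Nguyen and D.~P.~Woodruff, ``Turnstile streaming
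algorithms might as well be linear sketches,'' \emph{ACM STOC}, 2014.

\bibitem{LLYZ} T.~Li, J.~Liang, H.~Yu and R.~Zhou, ``Tight cell-probe lower bounds
for dynamic succinct dictionaries,'' arXiv:2306.02253, 2023.

\bibitem{BHKLZ} G.~E.~Blelloch, Y.~Hu, W.~Kuszmaul, T.~Li and R.~Zhou, ``Dynamic
entropy-encoded arrays in $O(1)$ time with nearly optimal space,''
arXiv:2608.06066, 2026.

\bibitem{Pinning} A.~Montanari, ``Estimating random variables from random sparse
observations,'' \emph{European Trans. Telecommunications}, vol.~19, 2008.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,''
\emph{IEEE Trans. Inform. Theory}, vol.~32, 1986.

\bibitem{Katznelson} Y.~Katznelson, \emph{An Introduction to Harmonic Analysis},
3rd ed., Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
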